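# Bounding One User's Influence on Unlearning Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

When users' data are correlated, one unlearning request raises the leakage of those who remain and can set off further requests. We study these cascades, with leakage measured by conditional mutual information and with privacy sensitivities that are private and independent.

For Gaussian data with arbitrary correlations, we prove that a user who tolerates leakage $r$ changes the distribution of the set of other users who stay by at most $3Mr$ in total variation. Here $M$ measures the smoothness of the users' retention curves. The bound does not depend on the number of users, the covariance, or the length of the cascade, and it is tight up to a constant. It can fail for non-Gaussian data.

For general data we design a contract that prices leakage by its Shapley value. If the platform knows the distribution of sensitivities, the final unlearning decisions are $(\varepsilon,\delta)$-jointly differentially private against observers who see neither sensitivities, audits, nor payments. Each of the $n$ users stays with leakage above $y$ with probability at most $\delta$. The expected number of requests is $O(Fy^{-1}\varepsilon^{-2}\log^2(1/\delta)\log n)$, where $F$ is the total information collected. For Gaussian updates with bounded signal-to-noise ratio, a variant also protects the released model.

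## CCS Concepts

• **Security and privacy → Economics of security and privacy**; • **Theory of computation → Algorithmic mechanism design**.

## Keywords

Machine Unlearning, Contract Design, Externalities, Differential Privacy

# 1 Introduction

## 1.1 Background

The right to be forgotten lets a user withdraw from a learning platform after discovering how exposed it is. The paper *Unlearning Incentivizes Learning under Privacy Risk* [1] treats this right as insurance. A user trains a local model, observes the resulting leakage, and unlearns if the compensation does not cover the loss.

That analysis treats one user at a time. It assumes that no user affects another's decision, because each contribution is small, and it leaves requests that trigger other requests to future work.

Small contributions do not justify this assumption. Users with similar data shelter one another, so each departure exposes the rest. Carlini et al. [2] observed this *privacy onion effect* in trained networks. With strategic users, a tiny change in leakage can empty the platform.

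## 1.2 Challenges

A cascade may run for as many rounds as there are users, and each round changes the dependence among those who remain. One request can provoke more than one further request on average, so comparison with a dying branching process is not available.

QUESTION 1. *How much can one user change the outcome of an unlearning cascade?*

If one user can tip the others, its effort also changes the environment that determines its own risk.

QUESTION 2. *When may a user treat privacy risk as exogenous, as in [1]?*

Cascades are also a source of leakage. If others stay only when a particular user is present, their decisions reveal that user.

QUESTION 3. *Can a contract keep leakage low and retain most users while making their decisions reveal almost nothing about anyone else?*

## 1.3 Main Work and Contributions

- **A sharp bound on influence.** For Gaussian data and independent sensitivities with $M$-smooth retention curves, a user with leakage tolerance $r$ has influence at most $3Mr$ (Theorem 1). There are instances with influence at least $\min\{1,Mr\}/16$ (Theorem 2).
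- **A foundation for the single-user model.** Under the same assumptions, the outcome of every effort level is within $3Mr$ in total variation of the no-externality model of [1] (Corollary 1).
- **A contract for arbitrary correlations.** Given the sensitivity distribution, or a suitable approximation, Shapley-type pricing makes the final decisions jointly differentially private to outside observers. It also bounds leakage, payments, and the number of requests (Theorem 3, Corollary 2).
- **Privacy of the model.** For Gaussian updates with bounded signal-to-noise ratio and a nondegenerate warm start, a polynomial-time variant protects the aggregate as well (Corollary 3).

# 2 Related Work

Ding et al. [3, 4] study revocation games in which privacy costs are fixed in advance. Acemoglu et al. [5] and Bergemann et al. [6] show how correlation depresses data prices. Recent work examines adaptive and collective requesters [7] and attacks on the remaining data through deletions [8]. Ghosh and Ligett [9] study participation when privacy depends on how many others participate. These works do not bound one user's effect on a cascade. Al-Najjar and Smorodinsky [10] bound the *average* influence of independent players, which still allows a given player to be pivotal.

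The closest technical work is in private estimation. Duchi, Haque, and Kuditipudi [11] repeatedly delete points whose leverage exceeds a random threshold. Brown, Hopkins, and Smith [12] average the largest stable subsets over several thresholds. Both algorithms abort when more than order $\varepsilon^{-1}\log(1/\delta)$ points must be deleted, and the threshold noise in [11] grows with this limit. Our bounds hold however many users leave. Random thresholds also appear in edge-private core decomposition [13]. Zhang et al. [14] prove privacy of Gaussian aggregation under lower bounds on the eigenvalues of the users' covariances, which Corollary 3 does not need.

Our contract is a Moulin mechanism [15], and Lemma 1 is the standard argument for such mechanisms. Our shares are semivalues [16]. We count requests with a Hart–Mas-Colell potential [17], in the spirit of [18]. Ghazi et al. [19] turn one-sided privacy into two-sided privacy by sampling. We do so by random allocation [20] to pools, which resemble the shards used for exact unlearning [21]. Theorem 1 uses the classical Hellinger-process method [22]. The main new steps are the pathwise estimate in Lemma 3, its combination with Hardy's inequality, and the domination in Lemma 5.

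# 3 Model and Preliminary

We write $S+i$ for $S\cup\{i\}$ and $S-j$ for $S\setminus\{j\}$. Information is measured in nats.

## 3.1 Federated Learning Setting

A finite set $N$ of users holds private information $X=(X_j)$, with any joint distribution. The platform has a warm-start model $W_P$. User $j$ exerts effort $e_j$ and produces a local model $W_j$. Given $X_j$, this model is independent of all other variables. Put
$$f(S)=\mathrm{MI}(X;W_S\mid W_P),\qquad F=f(N)<\infty .$$

DEFINITION 1. *When the platform retains $S$, the leakage of $j\in S$ is*
$$R_j(S)=\mathrm{MI}(X_j;W_j\mid W_P,W_{S-j})=f(S)-f(S-j).$$

This is the leakage of [1], with the other retained models added to the platform's knowledge and the constant attack ratio set to one. As there, we assume that these information quantities are verifiable. Since
$$R_j(S)=f(\{j\})-\mathrm{MI}(W_j;W_{S-j}\mid W_P),$$
leakage can only rise when others leave. Thus $f$ is monotone and submodular.

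EXAMPLE 1 (Gaussian model). Let $(X,W_P)$ be jointly Gaussian, and let $W_j=\sqrt{c_je_j}\,X_j+Z_j$, where $c_j>0$ and the $Z_j$ are independent standard normal variables. Then
$$R_j(S)=\tfrac12\ln(1+\tilde y e_j),\qquad \tilde y=c_j\operatorname{Var}(X_j\mid W_P,W_{S-j}). \tag{1}$$
For $S=\{j\}$ this is Example 1 of [1]. We call $h_j(S)=1-e^{-2R_j(S)}$ the *exposure* of $j$. It is the fraction of the remaining variance of $X_j$ that $W_j$ explains.

## 3.2 Contracts and Cascades

User $j$ has a private sensitivity $p_j$. Its payoff is $t_j(S)-p_jR_j(S)$ if it belongs to the final set $S$, and zero if it unlearns. Its utility is any strictly increasing function of this payoff.

A *share* is a function $\phi_j(S)\ge0$, defined for $j\in S$, that is nonincreasing in $S$. We consider contracts that pay
$$t_j(S)=\pi(\phi_j(S))\,R_j(S)$$
for a continuous, decreasing unit price $\pi$. Taking $\phi=R$ or $\phi=h$ gives contracts $t(R)$ of the kind studied in [1].

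Each user then has a *tolerance* $\tau_j$. Its payoff from staying is nonnegative if $\phi_j(S)\le\tau_j$ and nonpositive otherwise. We omit users who reject even $\pi(0)$. Throughout, we condition on the data distribution and the efforts, and assume that the tolerances are then independent.

Starting from a set $V$, users whose shares exceed their tolerances unlearn, in any order, until none is left. Call $S$ *stable* if $\phi_j(S)\le\tau_j$ for all $j\in S$.

LEMMA 1. *Every order of requests ends at the largest stable subset $C(V)$. If users submit their tolerances in advance, truthful users get nonnegative payoffs, and no coalition can misreport so that all its members strictly gain.*

This holds for every realization, and hence for every degree of risk aversion.

## 3.3 Influence

Fix a user $i$, and let $V=N-i$. Put
$$T^0=C(V),\qquad T^1=C(V+i)-i .$$
Thus $T^0$ is the outcome if $i$ never joins or insists on unlearning, and $T^0\subseteq T^1$.

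DEFINITION 2. *The influence of $i$ is the total variation distance between the laws of $T^0$ and $T^1$.*

Small leakage alone does not imply small influence.

EXAMPLE 2 (Known sensitivities). Let $n+1$ users share one Gaussian variable of precision $w$, with $c_je_j=1$. Then $h_j(S)=1/(w+|S|)$. If all exposure tolerances equal $1/(w+n+1)$, everyone stays. If any one user is absent, everyone leaves.

EXAMPLE 3 (Non-Gaussian data). Let $X$ be uniform on the even-parity vectors in $\{0,1\}^{n+1}$, with $W_j=X_j$ and $\phi=R$. Leakage is zero when all users are present and $\ln2$ otherwise. Suppose each user rejects leakage $\ln 2$ with probability $q>0$. Then even a user with tolerance zero has influence $1-(1-q)^n$.

# 4 Cascade Analysis and Contract Design

We first bound influence in the Gaussian model and then design a contract for general data. All proofs are in Appendix A.

## 4.1 The Influence of One User

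Consider Example 1 with $\phi=h$. Let $\bar h$ exceed every possible exposure; $\bar h=1$ always works.

DEFINITION 3. *The retention curve of user $j$ is $M$-smooth if*
$$\Pr(\tau_j\ge h)=\exp\Big(-\int_0^h g_j(z)^2\,dz\Big),\qquad 0\le h<\bar h,$$
*for a continuously differentiable $g_j\ge0$ on $(0,\bar h)$ with $\sup g_j+4\sup|z\,g_j'(z)|\le M$.*

THEOREM 1. *In the Gaussian model, suppose the users in $V$ have independent tolerances with $M$-smooth retention curves. Suppose user $i$ accepts exactly the leakages up to $r$. Then, for every covariance and all efforts,*
$$d_{\rm TV}(T^0,T^1)\le 3Mr, \tag{2}$$
*and every event $E$ satisfies*
$$\sqrt{\Pr(T^1\in E)}\le\sqrt{\Pr(T^0\in E)}+3Mr. \tag{3}$$
*The expected number of requests from $V$ is at most $2M^2F$.*

To see the scale, take the contract $t(R)=\theta R/(1-e^{-2R})$, which pays about $\theta/2$ when leakage is small. A user stays when $h\le\theta/p$. If sensitivities have distribution function $G$, the retention curve is $G(\theta/h)$. Rescaling gives $M\le M_G/\sqrt\theta$, where $M_G$ is the smoothness constant of $z\mapsto G(1/z)$ on $(0,\infty)$. This constant is finite for exponential and lognormal sensitivities, for example.

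A user with $p\ge2\theta$ has $r\le\theta/p$, so
$$\text{influence}\le \frac{3M_G\sqrt\theta}{p},\qquad \mathbb E[\text{requests}]\le\frac{2M_G^2F}{\theta}.$$
If $F=o(|N|)$, the platform can choose $\theta$ so that this influence and the fraction of users who leave both tend to zero. Yet the total hazard that one request adds to the other users can be of order $M^2\theta$, which does not vanish. Requests still trigger requests, but the randomness of the others' sensitivities hides the effect.

COROLLARY 1. *Under the assumptions of Theorem 1:*

1. *The probability that a request by $i$ causes at least $\alpha|V|$ further requests is at most $3Mr/\alpha$.*
2. *Let $\tilde y=c_i\operatorname{Var}(X_i\mid W_P,W_{T^0})$, whose law does not depend on $e_i$. For every $e_i$, the outcome for $i$ (its final leakage, or "unlearned") is within $3Mr$ in total variation of drawing $R=\frac12\ln(1+\tilde ye_i)$ and unlearning when $R>r$.*

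Part 2 answers Question 2. The expected utilities in the participation and incentive constraints of [1] are correct up to $3Mr$ times the range of the user's utility. The exogenous risk factor of that model is generated here by the other users' cascade.

THEOREM 2. *For every even $n\ge400$ and every $r>0$, there is an instance of Theorem 1 with $|V|=n$ and $M=\sqrt n$ whose influence is at least $\min\{1,Mr\}/16$.*

OBSERVATION 1. *For Gaussian data with smooth retention curves, the order of the worst-case influence is set by the user's tolerance and the smoothness of those curves. No correlation structure amplifies it further.*

## 4.2 Contract Design

### 4.2.1 The general case

In Example 3, a user shelters everyone while its own leakage is zero. The remedy is a share that accounts for this shelter.

DEFINITION 4. *For $0<\kappa\le1$, a share is $\kappa$-admissible with potential $\Psi$ if $\Psi(\emptyset)=0$ and, for all $S$ and $i\notin S$,*
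$$\sum_{j\in S}\big[\phi_j(S)-\phi_j(S+i)\big]\le\kappa\,\phi_i(S+i), \tag{4}$$
$$\phi_i(S+i)\le\Psi(S+i)-\Psi(S). \tag{5}$$

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and put
$$\gamma=\delta/6,\qquad \ell=\ln(1/\gamma),\qquad m=\lceil18\ell/\varepsilon^2\rceil .$$
Let $G$ be the platform's estimate of the sensitivity distribution, a continuous increasing bijection from $[0,\bar p]$ to $[0,1]$.

The *pooled contract* assigns users independently and uniformly to pools $N_1,\dots,N_m$. It computes each user's share within that user's pool and pays the unit price
$$\pi(\phi)=G^{-1}(e^{-\lambda\phi}).$$
Hence $\tau_j=-\lambda^{-1}\ln G(p_j)$. We assume that
$$\text{each }\tau_j\text{ has hazard rate in }[\kappa\lambda,\lambda]. \tag{6}$$
If $G$ is correct, (6) holds with $\kappa=1$. In general it says that the true distribution $G_j$ satisfies $\kappa\le d\ln G_j/d\ln G\le1$.

After the cascade, each pool may independently release a model drawn from a law $\mathcal A_S$, which depends only on the data of its retained set $S$. We adapt joint differential privacy [23] as follows.

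DEFINITION 5. *The view excluding $i$ consists of the pools and final decisions of all other users, together with the released models. The contract is $(\varepsilon,\delta)$-jointly private if, for every $i$, the laws $P$ and $Q$ of this view without and with $i$ satisfy*
$$Q(E)\le e^\varepsilon P(E)+\delta,\qquad P(E)\le e^\varepsilon Q(E)+\delta\qquad\text{for all events }E.$$

The probability is over the sensitivities, the pools, and the release. The view does not include sensitivities, audits, payments, intermediate models, or the pool of $i$.

THEOREM 3. *Let $\phi$ be $\kappa$-admissible, and let the tolerances be independent and satisfy (6). Put $s=\ell/(\kappa\lambda)$. If models are released, assume that*
$$\phi_i(S+i)\le s\quad\Longrightarrow\quad \mathcal A_{S+i}(E)\le2\mathcal A_S(E)+\gamma\ \text{ for all }E. \tag{7}$$
*Then the pooled contract is $(\varepsilon,\delta)$-jointly private. Each user stays with a share above $s$ with probability at most $\gamma$. The expected number of requests is at most $\lambda\sum_{g}\mathbb E\Psi(N_g)$.*

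Condition (7) concerns only users who are already well hidden. The theorem turns it into a guarantee for every user that also covers the cascade.

Every leakage in Definition 1 has an admissible share. Let $S_x$ contain each member of $S$ independently with probability $x$, and define
$$\phi_i(S+i)=\kappa\int_0^1x^{\kappa-1}\,\mathbb E R_i(S_x+i)\,dx. \tag{8}$$
For $\kappa=1$ this is the Shapley value of $f$.

COROLLARY 2. *Consider any model of Section 3.1 with $n$ users, and any $y>0$. Use the share (8) with $\lambda=\ell/(\kappa y)$, and assume independent tolerances satisfying (6). Then:*

1. *The final decisions are $(\varepsilon,\delta)$-jointly private.*
2. *Each user stays with leakage above $y$ with probability at most $\delta/6$.*
3. *The total payment is at most $\bar pF$.*
4. *With $F_1=\sum_jf(\{j\})$, the expected number of requests is at most $\lambda(1+\ln n)(mF)^\kappa F_1^{1-\kappa}$.*

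For $\kappa=1$, part 4 is $O(Fy^{-1}\varepsilon^{-2}\log^2(1/\delta)\log n)$. The factor $F/y$ is necessary. If all users are independent and each leaks $2y$, any rule satisfying part 2 loses at least $(1-\delta)F/(2y)$ users in expectation.

### 4.2.2 The special case: Gaussian updates

Suppose user $j$ contributes an independent update with law $\mathcal N(\nu_j,C_j)$ in $\mathbb R^d$. The pair $(\nu_j,C_j)$ is its private data and satisfies $\nu_j\nu_j^\top\preceq bC_j$ for a known $b\ge1$. The Gaussian sampling model of [14] satisfies this with $b$ equal to its batch parameter.

Each pool releases the sum of its retained updates and an unobserved warm-start term with law $\mathcal N(0,C_0)$, where $C_0\succ0$. Put
$$\Sigma_S=C_0+\sum_{j\in S}C_j,\qquad \phi_j(S)=\operatorname{tr}(\Sigma_S^{-1}C_j).$$
These shares, and hence the cascade, can be computed in polynomial time.

COROLLARY 3. *Let sensitivities be independent with distribution $G$, and take $\lambda=32b\ell(\ell+1)$. The pooled contract, including its released models, is $(\varepsilon,\delta)$-jointly private. The expected number of requests is at most*
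$$\lambda m\ln\det\Big(I+C_0^{-1}\sum_jC_j\Big).$$

The $C_j$ may be singular or arbitrarily large. The privacy guarantee does not depend on $C_0$, which enters only through the logarithm in the request bound.

# 5 Conclusion

For Gaussian data and smooth retention curves, we determined the order of one user's worst-case influence on an unlearning cascade. This justifies the single-user model of [1] when $Mr$ is small. For general data, pricing by own leakage can make one user decisive, and a pooled Shapley contract prevents this.

Our results assume independent sensitivities and confidential audits. We have not optimized the platform's profit, and we do not give an efficient way to evaluate (8) in general. It is also open whether pooling is needed for $(\varepsilon,\delta)$-privacy with very small $\delta$ in the Gaussian model.

# A Proofs

## A.1 Stable Sets

*Proof of Lemma 1.* Shares are nonincreasing, so a union of stable sets is stable. Hence a largest stable set $C(V)$ exists. No member of $C(V)$ leaves a set containing $C(V)$, and the process stops only at a stable set. It therefore stops at $C(V)$, where all payoffs are nonnegative.

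Suppose a coalition changes the outcome from $T$ to $T'$, and all its members strictly gain. They have positive payoffs, so they lie in $T'$ and truly accept it. Thus $T'$ is stable for the true tolerances, and $T'\subseteq T$. Their shares in $T$ are no larger than in $T'$, so $T$ is stable for the reported tolerances. Hence $T=T'$, a contradiction. ∎

LEMMA 2. *If (5) holds with $\Psi(\emptyset)=0$, and the tolerances are independent with hazard rates at most $\lambda$, then $\mathbb E|V\setminus C(V)|\le\lambda\Psi(V)$.*

*Proof.* Let $\chi_j$ be the minimum of $\phi_j(S)$ over the sets $S\subseteq V$ that contain $j$ and are accepted by all their other members. It is independent of $\tau_j$, and $j$ leaves exactly when $\tau_j<\chi_j$. The hazard bound gives $\Pr(\tau_j<z)\le\lambda\int_0^z\Pr(\tau_j>x)\,dx$. Therefore
$$\Pr(j\text{ leaves})\le\lambda\,\mathbb E\min\{\tau_j,\chi_j\}.$$

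Run the cascade, and then delete the survivors one at a time. Let $S^j$ be the set from which $j$ is deleted. If $j$ left during the cascade, then $\tau_j<\phi_j(S^j)$. Otherwise $\chi_j\le\phi_j(C(V))\le\phi_j(S^j)$. By (5), $\sum_j\phi_j(S^j)\le\Psi(V)$. ∎

## A.2 Proof of Theorem 1 and Corollary 1

We compare two cascades along a common sequence of departures, one without $i$ and one with $i$ held in place. The quantities to compare are the square roots of the increments of exposure.

**Step 1: A deterministic estimate.** Let $K=\operatorname{Cov}(W\mid W_P)\succeq I$, and let $K_S$ be its principal submatrix on $S$. Then $J=K_S^{-1}$ satisfies $0\prec J\preceq I$ and
$$h_j(S)=1-J_{jj},\qquad R_j(S)=-\tfrac12\ln J_{jj}.$$
Deleting $k$ replaces $J$ by its Schur complement $(J_{jl}-J_{jk}J_{kl}/J_{kk})_{j,l\ne k}$. So $h_j$ rises by $J_{jk}^2/J_{kk}$. Since $J^2\preceq J$,
$$\sum_{j\ne k}\frac{J_{jk}^2}{J_{kk}}=\frac{(J^2)_{kk}-J_{kk}^2}{J_{kk}}\le h_k(S)\le1. \tag{9}$$

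LEMMA 3. *Let $V=S_1\supset\dots\supset S_L$, with one user deleted at each step. For $j\in S_t$ put*
$$a_{jt}=\sqrt{h_j(S_t)-h_j(S_{t-1})},\qquad b_{jt}=\sqrt{h_j(S_t+i)-h_j(S_{t-1}+i)},$$
*where the subtracted terms are zero for $t=1$. Then*
$$\sum_{t=1}^L\sum_{j\in S_t}(a_{jt}-b_{jt})^2\le8R_i(S_L+i)^2 .$$

*Proof.* Write $r_t=R_i(S_t+i)$. For the value of $t$ under consideration, let
$$J=K_{S_t+i}^{-1},\qquad h=1-J_{ii}\le2r_t,\qquad w_j=J_{ji}/\sqrt{J_{ii}}\quad(j\in S_t).$$
By (9), $\|w\|^2\le h$.

First take $t=1$. We have $a_{j1}^2=b_{j1}^2+w_j^2$. Since $I-J\succeq0$, we also have $J_{ji}^2\le hb_{j1}^2$, which rearranges to $w_j^2\le ha_{j1}^2$. If $a_{j1}>0$, then
$$(a_{j1}-b_{j1})^2\le w_j^4/a_{j1}^2\le hw_j^2 .$$
If $a_{j1}=0$, the term vanishes. The first step therefore contributes at most $h^2\le4r_1^2$.

Now let $S_{t+1}=S_t-k$, and put $\rho=J_{ik}/\sqrt{J_{ii}J_{kk}}$ and $J'=K_{S_t}^{-1}$. For $j\in S_{t+1}$ define
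$$u_j=J_{jk}/\sqrt{J_{kk}},\qquad u'_j=J'_{jk}/\sqrt{J'_{kk}}.$$
Then $b_{j,t+1}=|u_j|$ and $a_{j,t+1}=|u'_j|$. The Schur formula gives
$$J'_{jk}=\sqrt{J_{kk}}\,(u_j-\rho w_j),\qquad J'_{kk}=J_{kk}(1-\rho^2).$$
Hence $u_j=\sqrt{1-\rho^2}\,u'_j+\rho w_j$. By (9), $\|u'\|\le1$, so
$$\|u-u'\|^2\le\big(\rho^2+|\rho|\sqrt h\big)^2\le2\rho^2(\rho^2+h).$$

Deleting $k$ multiplies $J_{ii}$ by $1-\rho^2$, so $\rho^2\le2(r_{t+1}-r_t)$. This step therefore contributes at most
$$8(r_{t+1}-r_t)\,r_{t+1}\le8(r_{t+1}^2-r_t^2).$$
The sum telescopes. ∎

Whatever $i$ does to the cascade is thus paid for by growth in its own leakage, which its tolerance limits.

**Step 2: From exposure to hazard.** Let $g$ be as in Definition 3, and put $\Lambda(h)=\int_0^hg^2$. For a nonnegative vector $a\in\mathbb R^L$ with $\|a\|^2<\bar h$, define
$$\Phi(a)_t=\Big[\Lambda\Big(\sum_{l\le t}a_l^2\Big)-\Lambda\Big(\sum_{l<t}a_l^2\Big)\Big]^{1/2}.$$

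LEMMA 4. *For any two such vectors, $\|\Phi(a)-\Phi(b)\|\le M\|a-b\|$.*

*Proof.* By continuity we may assume that all entries are positive. View the vectors as step functions on $(0,L]$. For $0\le\sigma\le1$ put
$$\beta=b-a,\qquad \alpha_\sigma=a+\sigma\beta,\qquad z_\sigma(x)=\int_0^x\alpha_\sigma^2,\qquad \Gamma_\sigma=g(z_\sigma)\alpha_\sigma .$$
Convexity of the norm gives $z_\sigma<\bar h$. The numbers $\Phi(a)_t$ and $\Phi(b)_t$ are the $L^2(t-1,t]$ norms of $\Gamma_0$ and $\Gamma_1$. Thus $\|\Phi(a)-\Phi(b)\|\le\|\Gamma_0-\Gamma_1\|_2$. Moreover,
$$\partial_\sigma\Gamma_\sigma=g(z_\sigma)\beta+2z_\sigma g'(z_\sigma)\cdot\frac{\alpha_\sigma}{z_\sigma}\int_0^x\alpha_\sigma\beta .$$

Hardy's inequality states that $\int(z^{-1}\int_0^z\psi)^2dz\le4\int\psi^2dz$. Apply it with $z=z_\sigma(x)$ and $\psi(z)=\beta(x)/\alpha_\sigma(x)$. Since $dz=\alpha_\sigma^2dx$, it gives
$$\Big\|\frac{\alpha_\sigma}{z_\sigma}\int_0^x\alpha_\sigma\beta\Big\|_2\le2\|\beta\|_2.$$
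So $\|\partial_\sigma\Gamma_\sigma\|_2\le M\|\beta\|_2$. Integrate over $\sigma$. ∎

**Step 3: Comparing the cascades.** Let $T^*$ be the largest $S\subseteq V$ with $h_j(S+i)\le\tau_j$ for all $j\in S$. This is the outcome if $i$ never leaves. Put
$$\mathcal G=\{S\subseteq V:R_i(S+i)\le r\},$$
which is closed under taking supersets. Write $[T]=T$ if $T\in\mathcal G$, and $[T]=\bot$ otherwise.

Explore the cascade from $S_1=A=V$, where $A$ holds the users who have passed every test so far. At step $t$:

1. If $S_t\notin\mathcal G$, stop and output $\bot$.
2. Test every $j\in A$, and remove it from $A$ if $\tau_j<h_j(S_t)$.
3. If $A=S_t$, output $S_t$. Otherwise delete the least member of $S_t\setminus A$ to obtain $S_{t+1}$.

Members of $T^0$ never fail a test, so the output is $[T^0]$. Testing against $h_j(S_t+i)$ instead gives $[T^*]$. The two explorations define laws on the same finite tree of histories.

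Given a history, the tests at step $t$ are independent. User $j$ passes with probability $e^{-x_{jt}}$ in the first exploration and $e^{-y_{jt}}$ in the second. Here $x_{jt}=\Phi(a_{j\cdot})_t^2$ and $y_{jt}=\Phi(b_{j\cdot})_t^2$, with $\Phi$ built from $g_j$. Each user is tested on an initial segment of steps, and only at sets in $\mathcal G$. Lemmas 3 and 4 therefore give, along every history,
$$\sum_{\text{tests }(j,t)}\big(\sqrt{x_{jt}}-\sqrt{y_{jt}}\big)^2\le8M^2r^2. \tag{10}$$

The *affinity* of two discrete laws is $\sum_\omega\sqrt{P(\omega)Q(\omega)}$. It multiplies over independent coordinates and cannot decrease when a function is applied. A test with passing probability $e^{-x}$ has the law of the indicator that a Poisson variable of mean $x$ is zero. So a single test has affinity at least the Poisson affinity $\exp(-(\sqrt x-\sqrt y)^2/2)$.

The affinity of the subtree at a node is at least its one-step affinity times the smallest affinity of its child subtrees. Backward induction and (10) show that the full histories have affinity at least $e^{-4M^2r^2}$. Hence the laws $P^0$ and $P^*$ of $[T^0]$ and $[T^*]$ satisfy
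$$d_{\rm TV}(P^0,P^*)\le\big\|\sqrt{P^0}-\sqrt{P^*}\big\|_2\le\sqrt{2\big(1-e^{-4M^2r^2}\big)}\le3Mr. \tag{11}$$

**Step 4: The decision of user $i$.** If $T^*\in\mathcal G$, then $i$ stays and $T^1=T^*$. Otherwise $i$ leaves and $T^1=T^0$. In that case $T^0\notin\mathcal G$, because $T^0\subseteq T^*$. For every event $E$, therefore,
$$\Pr(T^1\in E)\le\Pr(T^*\in E\cap\mathcal G)+\Pr(T^0\in E\setminus\mathcal G).$$
With the total variation bound in (11), this proves (2). The bound on the $\ell^2$ norm in (11) gives
$$\sqrt{\Pr(T^*\in E\cap\mathcal G)}\le\sqrt{\Pr(T^0\in E\cap\mathcal G)}+3Mr,$$
and (3) follows from the triangle inequality in $\mathbb R^2$.

Finally, $h_j\le2R_j$ and $g_j^2\le M^2$. Lemma 2 with $\Psi=2f$ bounds the requests without $i$, and the presence of $i$ can only reduce them. ∎

*Proof of Corollary 1.* Since $T^0\subseteq T^1$, (2) gives $\mathbb E|T^1\setminus T^0|\le3Mr|V|$. Part 1 follows from Markov's inequality. The outcome for $i$ is a function of $[T^*]$. By (1), the single-user outcome is the same function of $[T^0]$. Part 2 follows from (11). ∎

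*Remark (vector models).* Bounds (2) and (3) also hold when each $W_j$ is a Gaussian vector with standard normal noise. Treat its coordinates as scalar users, and define $h_j$ as the sum of their exposures. Only Lemma 3 needs checking. Delete departing coordinates one at a time, and add the coordinates of $i$ one at a time. By the scalar lemma and the triangle inequality, the two arrays of square-root increments are at distance at most $\sqrt8$ times the sum of the successive leakages of those coordinates. That sum is $R_i(S_L+i)$ by the chain rule. Regrouping by user and step replaces blocks of entries by their Euclidean norms, which cannot increase the distance.

## A.3 Proof of Theorem 2

Take $n$ users with a common Gaussian variable of precision $w$, so that $h_j(S)=1/(w+|S|)$. Let $\Pr(\tau_j\ge h)=e^{-nh}$, which is $M$-smooth with $M=\sqrt n$. Put $k=n/2$ and $q(w)=\Pr(|T^0|\ge k)$. The function $q$ is nondecreasing.

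Let $Y(y)$ count the users with $\tau_j\ge1/y$. Then $|T^0|\ge k$ exactly when $Y(w+l)\ge l$ for some integer $l\ge k$.

The mean $D(y)=ne^{-n/y}$ of $Y(y)$ satisfies $D'<1$ everywhere and $D'\ge1/7$ on $[n,2n]$. Since $n\ge400$, there are $y_\pm\in[n,2n]$ with $D(y_\pm)=k\pm2\sqrt n$. Put $w_\pm=y_\pm-k>0$, so that $w_+-w_-\le28\sqrt n$.

The Dvoretzky–Kiefer–Wolfowitz inequality [24] gives $\Pr(\sup|Y-D|>x\sqrt n)\le2e^{-2x^2}$. Take $x=3/2$. Outside this event, $Y(w_++k)\ge k$, while for all $l\ge k$,
$$Y(w_-+l)\le D(y_-)+(l-k)+\tfrac32\sqrt n<l .$$
Thus $q(w_+)-q(w_-)\ge1-4e^{-9/2}\ge0.95$.

Starting from $w_-$, we reach or pass $w_+$ in at most $\lceil14/(Mr)\rceil\le15/\min\{1,Mr\}$ steps of length $2rn$. So some $w\ge w_-$ satisfies
$$q(w+2rn)-q(w)\ge\min\{1,Mr\}/16 .$$

Use this $w$, and let $i$ observe the common variable with $c_ie_i=2rn$. Then $\Pr(|T^*|\ge k)=q(w+2rn)$. Whenever $|S|\ge k$,
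$$R_i(S+i)=\tfrac12\ln\Big(1+\frac{2rn}{w+|S|}\Big)\le r .$$
So $i$ stays whenever $|T^*|\ge k$, and $\Pr(|T^1|\ge k)\ge q(w+2rn)$. ∎

## A.4 Proof of Theorem 3

We first consider one pool with members $V$ and a possible additional user $i$.

LEMMA 5. *Under (4) and (6), every $T\subseteq V$ satisfies*
$$\Pr(C(V+i)=T)\le\Pr(C(V)=T),\qquad \Pr(C(V+i)=T+i)\le\Pr(C(V)=T).$$

*Proof.* If $i\notin C(V+i)$, then $C(V+i)=C(V)$. This gives the first inequality.

For the second, put $U=V\setminus T$. For $S\in\{T,T+i\}$, let $\mathcal D(S)$ be the event that no nonempty $A\subseteq U$ has $\phi_j(S\cup A)\le\tau_j$ for all $j\in A$. Then $C(S\cup U)=S$ exactly when $S$ is stable and $\mathcal D(S)$ holds. These two events involve disjoint sets of tolerances, so they are independent.

Adding $i$ lowers shares, so $\mathcal D(T+i)\subseteq\mathcal D(T)$. By (6) and then (4),
$$\frac{\Pr(T+i\text{ stable})}{\Pr(T\text{ stable})}\le\exp\Big(-\kappa\lambda\phi_i(T+i)+\lambda\sum_{j\in T}[\phi_j(T)-\phi_j(T+i)]\Big)\le1 .$$
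Multiplying the two comparisons proves the claim. ∎

Condition on the pools of all users other than $i$. Let $P_g$ be the joint law of the retained set and the model of pool $g$ without $i$. Let $Q_g$ be this law when $i$ joins pool $g$, with $i$ omitted from the reported set.

Split $Q_g(E)$ into three cases:

- User $i$ leaves. By Lemma 5 this contributes at most $P_g(E)$.
- User $i$ stays with share at most $s$. By Lemma 5 and (7) this contributes at most $2P_g(E)+\gamma$.
- User $i$ stays with share above $s$. This requires $\tau_i>s$, which has probability at most $e^{-\kappa\lambda s}=\gamma$.

The last case also proves the claim about shares. Altogether, $Q_g(E)\le3P_g(E)+2\gamma$.

Let $\zeta_g\in[0,3]$ be the density of the measure $\min\{Q_g,3P_g\}$ with respect to $P_g$. Then $Q_g-\zeta_gP_g$ is a nonnegative measure of mass at most $2\gamma$, and $\mathbb E_{P_g}\zeta_g\in[1-2\gamma,1]$.

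Without $i$, the view has law $P=\prod_gP_g$. With $i$, it has law
$$Q=\frac1m\sum_gQ_g\times\prod_{g'\ne g}P_{g'}=\bar\zeta P+Q',$$
where $\bar\zeta=m^{-1}\sum_g\zeta_g$ and $Q'\ge0$ has mass at most $2\gamma$.

Under $P$ the $\zeta_g$ are independent. By Hoeffding's inequality, each of the events $\bar\zeta>1+\varepsilon/2$ and $\bar\zeta<1-2\gamma-\varepsilon/2$ has probability at most $e^{-m\varepsilon^2/18}\le\gamma$. Therefore
$$(1-\varepsilon/2)P(E)-3\gamma\le Q(E)\le(1+\varepsilon/2)P(E)+5\gamma .$$
Since $(1-\varepsilon/2)^{-1}\le\min\{e^\varepsilon,2\}$ and $\delta=6\gamma$, both privacy inequalities follow. They survive averaging over the others' pools, whose law does not depend on $i$.

The request bound is Lemma 2, applied in each pool. ∎

## A.5 Proof of Corollary 2

The function (8) is nonincreasing in $S$, because leakage is. Put $\eta(x)=\mathbb ER_i(S_x+i)$. This is a nonincreasing polynomial on $[0,1]$, so $\phi_i(S+i)\ge\eta(1)=R_i(S+i)$.

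For $i,j\notin U$, second differences of $f$ are symmetric:
$$R_j(U+j)-R_j(U+j+i)=R_i(U+i)-R_i(U+i+j).$$
With $U=(S-j)_x$, the expectations of the right side sum over $j\in S$ to $-\eta'(x)$. In the formula for $\phi_j(S+i)$, user $i$ is present with probability $x$. Integrating by parts, we get
$$\sum_{j\in S}[\phi_j(S)-\phi_j(S+i)]=-\kappa\int_0^1x^\kappa\eta'(x)\,dx=\kappa\big[\phi_i(S+i)-\eta(1)\big].$$
This proves (4). Condition (5) holds with equality for
$$\Psi(S)=\kappa\int_0^1x^{\kappa-2}\,\mathbb Ef(S_x)\,dx .$$
The integral converges because $\mathbb Ef(S_x)\le xF_1$, by subadditivity.

Theorem 3 now gives part 1. A user's share within its pool is at least its leakage in the whole retained set, and $s=y$. This gives part 2. Submodularity gives $\sum_{j\in T}R_j(T)\le f(T)\le F$, and prices are at most $\bar p$. This gives part 3.

For part 4 we may assume $F>0$. Put $z=mF/F_1\ge1/n$. Then
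$$\sum_g\mathbb E\Psi(N_g)=m\kappa\int_0^1x^{\kappa-2}\,\mathbb Ef(N_{x/m})\,dx\le F_1\kappa\int_0^1x^{\kappa-2}\min\{z,x\}\,dx .$$
The range $x\le z$ contributes at most $F_1z^\kappa$. For $x\ge z$ we have $zx^{\kappa-2}\le z^\kappa/x$, so the rest contributes at most $F_1z^\kappa\ln n$. ∎

## A.6 Proof of Corollary 3

The share is nonincreasing because $\Sigma_S^{-1}$ is. Its total,
$$\sum_{j\in S}\phi_j(S)=d-\operatorname{tr}(\Sigma_S^{-1}C_0),$$
is nondecreasing in $S$. This is (4) with $\kappa=1$.

Write $\Sigma=\Sigma_{S+i}$ and $H=\Sigma^{-1/2}C_i\Sigma^{-1/2}$, so that $\phi_i(S+i)=\operatorname{tr}H$. For $\Psi(S)=\ln\det(C_0^{-1}\Sigma_S)$,
$$\Psi(S+i)-\Psi(S)=-\ln\det(I-H)\ge\operatorname{tr}H .$$
This is (5). Also $\Psi(N_g)\le\Psi(N)$, which gives the request bound.

It remains to check (7) with $s=1/(32b(\ell+1))$. Suppose $\operatorname{tr}H\le s$, and put $u=\Sigma^{-1/2}\nu_i$. Then $\|u\|^2\le bs$.

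After a common affine map, $\mathcal A_{S+i}=\mathcal N(u,I)$ and $\mathcal A_S=\mathcal N(0,I-H)$. Let $Z$ be standard normal. Since $H\preceq I/2$, we have $(I-H)^{-1}\preceq I+2H$. The log-likelihood ratio at $u+Z$ is therefore at most
$$u^\top Z+\tfrac32\|u\|^2+2Z^\top HZ .$$

- The first term exceeds $1/4$ with probability at most $e^{-1/(32bs)}=e^{-\ell-1}$.
- The second term is at most $3/64$.
- By Jensen's inequality over the eigenvalues of $H$, $\mathbb E\exp(Z^\top HZ/(4s))\le\sqrt2$. So the third term exceeds $1/4$ with probability at most $\sqrt2\,e^{-1/(32s)}\le\sqrt2\,e^{-\ell-1}$.

Since $1/2+3/64<\ln2$ and $1+\sqrt2<e$, the likelihood ratio exceeds $2$ with $\mathcal A_{S+i}$-probability at most $\gamma$. This proves (7), and Theorem 3 applies. ∎
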